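# A SHORT COMPLEXITY ANALYSIS OF A FULL NESTEROV-TODD STEP INFEASIBLE INTERIOR POINT METHOD FOR SECOND-ORDER CONE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Kheirfam's iteration bound for his full Nesterov-Todd (NT) step infeasible interior-point algorithm over a product of $N$ second-order cones. The algorithm and the assumptions are unchanged. In particular, there is an optimal pair with zero duality gap whose sum is dominated by the starting point. One application of the Cauchy-Schwarz inequality gives both strict interiority estimates' companion, the proximity bound, for feasibility and centering steps alike, and one projection argument bounds the feasibility direction. Two centering steps per main iteration suffice, so the factor $35N$ in the bound becomes $24N$.

**Keywords:** Second-order Cone Optimization, Infeasible Interior-point Method, Full Nesterov-Todd Step, Polynomial Complexity.

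**MSC:** 90C51.

## 1. INTRODUCTION

Let $\mathcal K\subseteq\mathbf R^n$ be a Cartesian product of $N$ second-order cones, each of the form $\{(z_1;\bar z): z_1\ge\|\bar z\|\}$. Second-order cone optimization (SOCO) deals with the pair

$$\min\{c^Tx:\ Ax=b,\ x\in\mathcal K\},\qquad (P)$$

$$\max\{b^Ty:\ A^Ty+s=c,\ s\in\mathcal K\},\qquad (D)$$

where $A\in\mathbf R^{m\times n}$ has rank $m$.

Primal-dual interior-point methods for such cones go back to Nesterov and Todd [11, 12]; see [15] for the Jordan algebraic treatment. Infeasible methods, whose starting point need not satisfy the equations, were analyzed in [8, 9, 17]. Roos [13] designed one for linear optimization that takes only full steps. It was carried over to SOCO in [16] and to symmetric cones in [3], with a simplified analysis in [4]. Roos [14] later removed the centering steps, and this different algorithm was extended to symmetric cones in [5].

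Kheirfam [6] changed the feasibility step of [16] and proved the bound $35N\log(M/\epsilon)$ on the number of inner iterations [6, Theorem 4.7], where $M$ measures the initial gap and residuals. His proof uses similarity relations for the new scaling point, an inequality for the eigenvalues of a sum, a convexity lemma, a continuity argument for strict feasibility, an auxiliary linear system, and a trace bound for the scaling point. The quadratic convergence of the centering steps is quoted from [16].

We prove the same theorem, under the assumptions of [6] recalled in Section 3, with $24N$ in place of $35N$ and with none of these tools. The only imported facts are the basic properties of the cone and of the NT scaling listed in Section 2. There are two observations.

1. The proximity after a step is an inner product of two vectors that can be computed in the *old* scaling. Each vector solves a linear system with the same small right-hand side. This handles both kinds of step at once (Lemma 4.1).
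2. Only the *difference* of the scaled feasibility directions has to be estimated, and its two orthogonal components can be written down explicitly (Lemma 4.3).

Several ingredients are known. The inner product formula for the proximity appears in [10, Corollary 2.9], in connection with the gradient proximity measure of [12]. Working with the sum and difference of the scaled directions is standard; see, e.g., [1]. Comparing the iterate with a convex combination of the starting point and an optimal solution is the classical device of infeasible methods [9, 13, 17]. For linear optimization, the expression on the right-hand side of Lemma 4.3 occurs in [14] as a bound for an auxiliary vector, from which the directions are then estimated; see also [7, Section 4.2].

Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the whole proof, and Section 5 closes with some remarks.

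## 2. PRELIMINARIES

The facts in this section are standard; see [2, Chapters II and III]. On each block,

$$x\circ s=(x^Ts;\ x_1\bar s+s_1\bar x),\qquad e=(1;0),\qquad L(z)=\begin{bmatrix}z_1&\bar z^T\\ \bar z&z_1I\end{bmatrix},$$

so that $x\circ s=L(x)s$. A block of $z$ has the eigenvalues $z_1\pm\|\bar z\|$, which are the extreme eigenvalues of the corresponding block of $L(z)$. Thus $z\in\mathbf R^n$ has $2N$ eigenvalues $\lambda_i(z)$, and $z\in\operatorname{int}\mathcal K$ if and only if $\lambda_{\min}(z)>0$. Powers of $z$ are formed by applying the power to the eigenvalues in the spectral decomposition.

We write $\langle x,s\rangle=2x^Ts$ and, for any vector, $\|z\|_F=\sqrt2\,\|z\|$. For $z\in\mathbf R^n$,

$$\langle e,z\rangle=\sum_i\lambda_i(z),\qquad \|z\|_F^2=\sum_i\lambda_i(z)^2,\qquad \|z^2\|_F\le\|z\|_F^2 .$$

The cone $\mathcal K$ is self-dual. We use three elementary inequalities:

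$$\lambda_{\min}(u\pm h)\ge\lambda_{\min}(u)-\|h\|_F\qquad(u,h\in\mathbf R^n),\tag{1}$$

$$\lambda_{\min}(p)\|z\|_F\le\|p\circ z\|_F\qquad(p\in\mathcal K,\ z\in\mathbf R^n),\tag{2}$$

$$\lambda_{\min}(p)\|z\|_F\le\langle p,z\rangle\qquad(p,z\in\mathcal K).\tag{3}$$

Here (1) is the triangle inequality in each block. Inequality (2) holds because $L(p)$ is symmetric with smallest eigenvalue $\lambda_{\min}(p)$. Inequality (3) follows from $\|z\|_F\le\langle e,z\rangle$ and $p-\lambda_{\min}(p)e\in\mathcal K$.

By a *scaling* we mean a matrix $D=P(a):=2L(a)^2-L(a^2)$ with $a\in\operatorname{int}\mathcal K$. It is symmetric and positive definite, its inverse $P(a^{-1})$ is again a scaling, and

$$D\mathcal K=\mathcal K,\qquad (Dz)^{-1}=D^{-1}z^{-1}\quad(z\in\operatorname{int}\mathcal K).\tag{4}$$

For $x,s\in\operatorname{int}\mathcal K$ there is a unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$ [11]. The *NT scaling* of $(x,s)$ is $D=P(w^{1/2})$, and it satisfies $D^{-1}x=Ds$.

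## 3. THE STATEMENT OF THE ALGORITHM

As in [6, Section 3], we assume that $(P)$ and $(D)$ have optimal solutions $x^*$ and $(y^*,s^*)$, and that $\xi>0$ is given, such that

$$\langle x^*,s^*\rangle=0,\qquad \xi e-x^*-s^*\in\mathcal K.\tag{5}$$

### 3.1. The Perturbed Problem

The starting point is $(\xi e,0,\xi e)$, with residuals $r_b^0=b-\xi Ae$ and $r_c^0=c-\xi e$. For $0<\nu\le1$, we call $(x,y,s)$ *$\nu$-feasible* if

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0,\qquad x,s\in\operatorname{int}\mathcal K .$$

The barrier parameter is always $\mu=\nu\xi^2$. With $D$ the NT scaling of $(x,s)$, put

$$v=\frac{D^{-1}x}{\sqrt\mu}=\frac{Ds}{\sqrt\mu},\qquad \delta(x,s;\mu)=\frac12\|v-v^{-1}\|_F .$$

### 3.2. The Search Directions

For a direction $(\Delta x,\Delta y,\Delta s)$, put $d_x=D^{-1}\Delta x/\sqrt\mu$ and $d_s=D\Delta s/\sqrt\mu$. The *feasibility direction*, for a given $\theta\in(0,1)$, solves

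$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad d_x+d_s=-\theta v,\tag{6}$$

and the *centering direction* solves

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad d_x+d_s=v^{-1}-v.\tag{7}$$

These are systems (13) and (4) of [6], with the invertible matrix $\mu L(v)$ cancelled from the last equation. Let

$$\mathcal L=D^{-1}\ker A,\qquad\text{so that}\qquad \mathcal L^\perp=D\operatorname{range}A^T .$$

Each system prescribes $d_x$ modulo $\mathcal L$, $d_s$ modulo $\mathcal L^\perp$, and their sum. Since $A$ has full row rank, each has exactly one solution. A full step along (6) multiplies both residuals by $1-\theta$, and a full step along (7) preserves them.

Two choices of $\theta$ appear in [6], and we treat both. The *fixed rule* is $\theta=1/(7N)$. The *adaptive rule* takes the largest $\theta$ with

$$(4N\theta\rho)^2+(4N\theta\rho+\sqrt{2N}\,\theta)^2\le1.166\,(1-\theta),\qquad\rho=\delta+\sqrt{1+\delta^2},\tag{8}$$

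where $\delta$ is the current proximity. Since (6) depends on $\theta$, we list its choice first.

> **Algorithm 1** (Kheirfam [6], with threshold $\tau=1/16$)
>
> Set $(x,y,s):=(\xi e,0,\xi e)$, $\nu:=1$, $\mu:=\xi^2$.
>
> While $\max\{x^Ts,\ \|b-Ax\|,\ \|c-A^Ty-s\|\}>\epsilon$:
>
> 1. Choose $\theta$ by the fixed or the adaptive rule.
> 2. Take a full step along (6), and set $\nu:=(1-\theta)\nu$, $\mu:=(1-\theta)\mu$.
> 3. While $\delta(x,s;\mu)\ge1/16$, take a full step along (7).

One pass through 1–3 is a *main iteration*, and each full step is an *inner iteration*. A triple with $x,s\in\mathcal K$ at which the outer loop stops is called *$\epsilon$-optimal*.

## 4. ANALYSIS OF THE ALGORITHM

### 4.1. Proximity After a Full Step

**Lemma 4.1.** *Let $D$ be any scaling, let $\mu>0$, and let $u,h\in\mathbf R^n$ satisfy $\beta:=\lambda_{\min}(u)-\|h\|_F>0$. Then $x=\sqrt\mu\,D(u+h)$ and $s=\sqrt\mu\,D^{-1}(u-h)$ lie in $\operatorname{int}\mathcal K$, and*

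$$\delta(x,s;\mu)\le\frac{\|u^2-e\|_F+\|h\|_F^2}{2\beta}.$$

*Proof.* Put $p=u+h$ and $q=u-h$. By (1), $\lambda_{\min}(p)$ and $\lambda_{\min}(q)$ are at least $\beta$, so $x,s\in\operatorname{int}\mathcal K$. By (4) and the symmetry of $D$,

$$\langle p-q^{-1},\,q-p^{-1}\rangle=\frac1\mu\langle x-\mu s^{-1},\,s-\mu x^{-1}\rangle .$$

The right-hand side does not involve $D$. Evaluating it in the NT scaling of $(x,s)$, where $p$ and $q$ are both replaced by $v$, shows that it equals $4\delta(x,s;\mu)^2$.

Now let $r=p\circ q-e=u^2-e-h^2$. Then

$$q\circ(p-q^{-1})=r=p\circ(q-p^{-1}).$$

By (2), both $p-q^{-1}$ and $q-p^{-1}$ have $F$-norm at most $\|r\|_F/\beta$. The Cauchy-Schwarz inequality gives $2\delta(x,s;\mu)\le\|r\|_F/\beta$, and $\|r\|_F\le\|u^2-e\|_F+\|h\|_F^2$. □

**Corollary 4.2.** *If $(x,y,s)$ is $\nu$-feasible and $\delta=\delta(x,s;\mu)<1$, then a full centering step gives a $\nu$-feasible point with proximity at most $\delta^2/(1-\delta)$.*

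*Proof.* By (7), $v+d_x=u+h$ and $v+d_s=u-h$, where $u=(v+v^{-1})/2$ and $h=(d_x-d_s)/2$. Since $d_x\in\mathcal L$ and $d_s\in\mathcal L^\perp$, we have $\|h\|_F=\|d_x+d_s\|_F/2=\delta$. Also $\lambda_{\min}(u)\ge1$, and $u^2-e=((v-v^{-1})/2)^2$ has $F$-norm at most $\delta^2$. Apply Lemma 4.1. □

### 4.2. Analysis of the Feasibility Step

**Lemma 4.3.** *If (5) holds and $(x,y,s)$ is $\nu$-feasible, then the solution of (6) satisfies*

$$\|d_x-d_s\|_F\le\theta\,\frac{\|v\|_F^2+2N}{\lambda_{\min}(v)}.$$

*Proof.* By (5), $x'=\nu(\xi e-x^*)$ and $s'=\nu(\xi e-s^*)$ lie in $\mathcal K$. Put $\hat x=x^*+x'$ and $\hat s=s^*+s'$. Since $\nu r_b^0=-Ax'$ and $\nu r_c^0=\nu A^Ty^*-s'$, we have

$$x-\hat x,\ \ \Delta x+\theta x'\in\ker A,\qquad s-\hat s,\ \ \Delta s+\theta s'\in\operatorname{range}A^T.\tag{9}$$

In each pair, add $\theta$ times the first vector to twice the second:

$$2\Delta x+\theta x-\theta(x^*-x')\in\ker A,\qquad 2\Delta s+\theta s-\theta(s^*-s')\in\operatorname{range}A^T .$$

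By the last equation of (6), the vector $g=d_x-d_s$ equals both $2d_x+\theta v$ and $-(2d_s+\theta v)$. Hence, after scaling,

$$\sqrt\mu\,g-\theta D^{-1}(x^*-x')\in\mathcal L,\qquad \sqrt\mu\,g+\theta D(s^*-s')\in\mathcal L^\perp .$$

So the components of $\sqrt\mu\,g$ in $\mathcal L^\perp$ and in $\mathcal L$ are the orthogonal projections of $\theta D^{-1}(x^*-x')$ and of $-\theta D(s^*-s')$, respectively. The four vectors $D^{-1}x^*$, $D^{-1}x'$, $Ds^*$, $Ds'$ lie in $\mathcal K$. The triangle inequality and (3) therefore give

$$\|g\|_F\le\theta\,\frac{\langle v,D^{-1}\hat x\rangle+\langle v,D\hat s\rangle}{\sqrt\mu\,\lambda_{\min}(v)}=\theta\,\frac{\langle s,\hat x\rangle+\langle x,\hat s\rangle}{\mu\,\lambda_{\min}(v)} .$$

By (9), $\langle x-\hat x,s-\hat s\rangle=0$, so the last numerator equals $\langle x,s\rangle+\langle\hat x,\hat s\rangle$. Here $\langle x,s\rangle=\mu\|v\|_F^2$. Finally, $\hat x=(1-\nu)x^*+\nu\xi e$ and $\hat s=(1-\nu)s^*+\nu\xi e$, so (5) yields

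$$\langle\hat x,\hat s\rangle=\nu(1-\nu)\xi\langle e,x^*+s^*\rangle+2N\nu^2\xi^2\le2N\nu\xi^2=2N\mu .\qquad\square$$

Suppose now that $\delta(x,s;\mu)\le1/16$. Every eigenvalue $\lambda$ of $v$ then satisfies $|\lambda-\lambda^{-1}|\le1/8$, whence $15/16\le\lambda\le16/15$. Consequently,

$$\lambda_{\min}(v)\ge\tfrac{15}{16},\qquad\|v\|_F^2\le2.28N,\qquad\|v^2-e\|_F\le\tfrac{16}{15}\|v-v^{-1}\|_F\le\tfrac2{15}.\tag{10}$$

**Lemma 4.4.** *Let (5) hold, let $(x,y,s)$ be $\nu$-feasible with $\delta(x,s;\mu)\le1/16$, and let $27N^2\theta^2\le1-\theta$. Then a full feasibility step gives a $(1-\theta)\nu$-feasible point whose proximity with respect to $\mu^+=(1-\theta)\mu$ is below $0.36$.*

*Proof.* By (6), the new vectors are $\sqrt{\mu^+}D(u+h)$ and $\sqrt{\mu^+}D^{-1}(u-h)$, where

$$u=\frac{1-\theta/2}{\sqrt{1-\theta}}\,v,\qquad h=\frac{d_x-d_s}{2\sqrt{1-\theta}} .$$

Put $\gamma=\theta/\sqrt{1-\theta}$, so that $N\gamma\le1/\sqrt{27}$ and $u=\sqrt{1+\gamma^2/4}\;v$. By (10) and Lemma 4.3, $\lambda_{\min}(u)\ge15/16$ and

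$$\|u^2-e\|_F\le\frac2{15}+\frac{\gamma^2}4\cdot2.28N<0.16,\qquad\|h\|_F\le\frac\gamma2\cdot\frac{16}{15}\cdot4.28N<0.44 .$$

By Lemma 4.1, the new vectors are interior and their proximity is at most

$$\frac{0.16+0.44^2}{2\,(15/16-0.44)}<0.36 .\qquad\square$$

### 4.3. Value For $\theta$

If $\delta\le1/16$, both rules give

$$\theta\ge\frac1{8N},\qquad 27N^2\theta^2\le1-\theta.\tag{11}$$

For the fixed rule this follows from $27/49<6/7$. For the adaptive rule, note that $1\le\rho\le16/15$. The left-hand side of (8) is at least $32N^2\theta^2$, and $32/1.166>27$, which gives the second inequality. At $\theta=1/(8N)$, the left-hand side of (8) is at most $(8/15)^2+(8/15+\sqrt2/8)^2<0.8$, while the right-hand side exceeds $1$. This gives the first inequality.

### 4.4. Complexity Analysis

**Theorem 4.5.** *Suppose that $(P)$ and $(D)$ have optimal solutions satisfying (5). Let*

$$M=\max\{2N\xi^2,\ \|r_b^0\|_F,\ \|r_c^0\|_F\}$$

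*and $0<\epsilon\le M$. With either rule for $\theta$, Algorithm 1 is well defined, takes at most two centering steps per main iteration, and finds an $\epsilon$-optimal solution of $(P)$ and $(D)$ after at most*

$$24N\log\frac M\epsilon$$

*inner iterations. In particular, the bound $35N\log(M/\epsilon)$ of [6, Theorem 4.7] holds.*

*Proof.* We show by induction that at each test of the outer loop the iterate is $\nu$-feasible with $\delta<1/16$. Initially $\nu=1$ and $\delta=0$. If the claim holds at the start of a main iteration, then by (11) and Lemma 4.4 the feasibility step gives a point that is $\nu$-feasible for the new $\nu$, with $\delta<0.36$. By Corollary 4.2, one centering step gives $\delta<0.2025$, and a second, if needed, gives $\delta<0.052<1/16$. This proves the claim and shows that a main iteration has at most three inner iterations.

At each test, (10) gives $x^Ts=\mu\|v\|_F^2/2\le1.14N\nu\xi^2$, and the residuals are $\nu r_b^0$ and $\nu r_c^0$. So the three quantities tested are all at most $\nu M/\sqrt2$. If the $k$-th main iteration is entered, then (11) implies

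$$\epsilon<\Big(1-\frac1{8N}\Big)^{k-1}\frac M{\sqrt2}\le\frac M{\sqrt2}\exp\Big(-\frac{k-1}{8N}\Big).$$

Hence $k<1-4N\log2+8N\log(M/\epsilon)<8N\log(M/\epsilon)$. Multiplying by three gives the bound. □

For $\epsilon>M$ the algorithm stops at once. If the residuals are instead measured in the same norm in $M$ and in the stopping test, the same proof gives $3\lceil8N\log(M/\epsilon)\rceil$ inner iterations.

## 5. CONCLUDING REMARKS

The iteration bound of [6] has been derived from two estimates, Lemmas 4.1 and 4.3, followed by a check of constants. The order of the bound is unchanged. The scaling point of the new iterate is never estimated, and the central paths of the perturbed problems are not used.

The argument also settles two details in [6]. First, the identity $x^Ts=N\mu$ is guaranteed only after a centering step, and the algorithm may skip centering. Our proof does not need this identity. Second, $\theta=1/(7N)$ violates (8) when $N=1$ and $\delta=1/16$, since the two sides are then about $1.027$ and $0.999$. Condition (11) covers both rules for every $N\ge1$.

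## REFERENCES

[1] Darvay, Z., "New interior point algorithms in linear programming", *Advanced Modeling and Optimization*, 5 (2003) 51–92.

[2] Faraut, J., and Korányi, A., *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[3] Gu, G., Zangiabadi, M., and Roos, C., "Full Nesterov-Todd step infeasible interior-point method for symmetric optimization", *European Journal of Operational Research*, 214 (2011) 473–484.

[4] Kheirfam, B., "Simplified analysis of a full Nesterov-Todd step infeasible interior-point method for symmetric optimization", *Asian-European Journal of Mathematics*, 8 (2015) 1550071.

[5] Kheirfam, B., "An improved and modified infeasible interior-point method for symmetric optimization", *Asian-European Journal of Mathematics*, 9 (2016) 1650059.

[6] Kheirfam, B., "New complexity analysis of full Nesterov-Todd step infeasible interior point method for second-order cone optimization", *Yugoslav Journal of Operations Research*, 28 (2018) 21–38.

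[7] Kheirfam, B., "A new search direction for full-Newton step infeasible interior-point method in linear optimization", arXiv:2102.07223, 2021.

[8] Kojima, M., Megiddo, N., and Mizuno, S., "A primal-dual infeasible-interior-point algorithm for linear programming", *Mathematical Programming*, 61 (1993) 263–280.

[9] Mizuno, S., "Polynomiality of infeasible-interior-point algorithms for linear programming", *Mathematical Programming*, 67 (1994) 109–119.

[10] Myklebust, T., and Tunçel, L., "Interior-point algorithms for convex optimization based on primal-dual metrics", arXiv:1411.2129, 2014.

[11] Nesterov, Y.E., and Todd, M.J., "Self-scaled barriers and interior-point methods for convex programming", *Mathematics of Operations Research*, 22 (1997) 1–42.

[12] Nesterov, Y.E., and Todd, M.J., "Primal-dual interior-point methods for self-scaled cones", *SIAM Journal on Optimization*, 8 (1998) 324–364.

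[13] Roos, C., "A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization", *SIAM Journal on Optimization*, 16 (2006) 1110–1136.

[14] Roos, C., "An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization", *SIAM Journal on Optimization*, 25 (2015) 102–114.

[15] Schmieta, S.H., and Alizadeh, F., "Extension of primal-dual interior point algorithms to symmetric cones", *Mathematical Programming*, 96 (2003) 409–438.

[16] Zangiabadi, M., Gu, G., and Roos, C., "A full Nesterov-Todd step infeasible interior-point method for second-order cone optimization", *Journal of Optimization Theory and Applications*, 158 (2013) 816–858.

[17] Zhang, Y., "On the convergence of a class of infeasible interior-point methods for the horizontal linear complementarity problem", *SIAM Journal on Optimization*, 4 (1994) 208–227.
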